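# Exponential lower bounds for the sequential embedding of higher-order cover cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Glover derive higher-order cover cuts from a knapsack constraint and bounds on sums of variables. They suggest embedding the cuts as new bounds alongside other surrogate constraints of the parent 0–1 program. We study how long this process can run when each round generates every available cut, surrogates are formed from the parent constraints only, and no variables are complemented. We give an explicit program with $n$ variables and $(n-3)/2$ constraints in which a cut first appears in round $2^{(n-5)/2}$. No feasible program needs more than $n2^{n-1}$ rounds. If $b$ nested systems of bounds may be used at once, there are programs on which the first $2^{\Omega(n/b)}$ rounds leave the linear programming bound unchanged, although a later cut closes the gap. For every fixed $b$, deciding whether a given cut is ever generated is EXPTIME-complete. For $b=1$, an exponential lower bound also holds for a variant that generates cuts with arbitrary signs.

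*Keywords:* 0–1 integer programming; Higher-order cover cuts; Surrogate constraints; Nested inequalities; Cutting-plane rank

## 1. Introduction

Cover inequalities [1] are among the oldest cutting planes for 0–1 programs. Glover and Sherali [12] strengthened them by using a bound on the sum of the variables. Sherali and Glover [19] went on to consider the binary solutions of

$$\sum_{j\in N}a_jx_j\ge a_0, \tag{1a}$$
$$\ell\le x(N)\le u, \tag{1b}$$
$$\ell_i\le x(N_i)\le u_i,\qquad i=1,\dots,m, \tag{1c}$$

where $x(J)\equiv\sum_{j\in J}x_j$ and the sets $N_i$ partition $N=\{1,\dots,n\}$. They call a valid inequality $x(J)\ge p$ a *higher-order cover* (HOC) inequality, and they compute the best $p$ for a given $J$ in polynomial time.

Such a cut has the same form as the bounds in (1c). It can therefore be placed in (1c) and combined with another knapsack constraint, such as a surrogate of the constraints of a parent program. This sequential use is proposed in [19, Section 1], following work on nested inequalities [11,13,16]. We ask how often it can be repeated before it stops producing new cuts.

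Let each round generate all cuts obtainable in this way, and call the round in which a cut first appears its *order*. Surrogates are formed from the parent constraints only. Each derivation may use up to $b$ nested systems of earlier cuts, so the case $b=1$ already includes (1). Without complementation of variables, we prove the following.

- For $b=1$, an explicit program has a cut of order exactly $2^{(n-5)/2}$ (Proposition 8). Every finite order is at most $n2^{n-1}$ (Proposition 2).
- For every $b$, there are programs on which all cuts of order up to $2^{\Omega(n/b)}$, taken together, do not improve the linear programming (LP) bound, while one cut of finite order closes the gap (Proposition 6). For $b\ge n$, every valid HOC inequality has order at most $2n$.
- For every fixed $b$, deciding whether a cut has finite order is EXPTIME-complete (Proposition 7). Thus no polynomial-time algorithm exists for this problem, whether or not P = NP.

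We know of no earlier bounds on the number of rounds of this process. By comparison, the largest Chvátal rank of a polytope in $[0,1]^n$ is $\Theta(n^2)$, by the lower bound of Rothvoß and Sanità [18] and the upper bound of Del Pia [6], which improves [9].

The closest results come from proof complexity. There, very large depth can be forced by limiting the number of variables in each derived constraint or the total number of derived constraints [7,10,17]. Berkholz [3] showed that the existence of a resolution refutation of given width is EXPTIME-complete. Neither limit is imposed here. Our proofs borrow three general ideas: protecting points from cuts [5], simulating machines by Petri nets [15], and the substitution of blocks of variables for single variables that is common in proof complexity.

Section 2 defines the process and gives upper bounds. Section 3 develops a tool for bounding the order from below, and Section 4 uses it to encode computations. Section 5 derives the general lower bounds. Section 6 presents the explicit example, which depends only on Section 2. Section 7 treats complemented variables, and Section 8 concludes.

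## 2. The sequential embedding scheme

Let $P\subseteq[0,1]^n$ be the LP relaxation of a parent program, and assume that $X\equiv P\cap\{0,1\}^n$ is nonempty. A *surrogate* is any linear inequality that holds on $P$. A *bounding inequality* has the form $x(J)\ge p$ or $x(J)\le p$, with $p$ an integer. A family of sets is *nested* if any two members are disjoint or comparable by inclusion. A *layer* is a collection of bounding inequalities whose sets form a nested family. In particular, (1b) and (1c) form a layer.

Fix $b\ge1$. Let $\mathcal C_0$ consist of the bounding inequalities that hold on $[0,1]^n$. A bounding inequality belongs to $\mathcal C_{t+1}$ if it holds for all binary solutions of some system consisting of one surrogate and at most $b$ layers drawn from $\mathcal C_t$.

The sets $\mathcal C_t$ increase with $t$, and their members are valid for $X$. The *order* of an inequality is the least $t$ for which it lies in $\mathcal C_t$, or $\infty$ if there is no such $t$. We write $P_t$ for the set of points of $P$ that satisfy all of $\mathcal C_t$.

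**Proposition 1.** *Let $Y$ be the set of binary points that satisfy given layers and violate a given bounding inequality. The inequality can be derived from these layers and some surrogate if and only if $\operatorname{conv}(Y)\cap P=\varnothing$. For a single layer, $\operatorname{conv}(Y)$ consists of the points of $[0,1]^n$ that satisfy the layer and violate the inequality by at least one.*

**Proof.** A derivation requires a surrogate that is violated by every point of $Y$. By the separation theorem, one exists exactly when the two polytopes are disjoint. The second assertion holds because the incidence matrix of a union of two nested families is totally unimodular [8]. □

**Proposition 2.** (a) *Every finite order is at most $n2^{n-1}$.*

(b) *If $b\ge n$, or if earlier cuts are also allowed to enter the surrogates, then every valid bounding inequality has order at most $2n$.*

**Proof.** (a) The inequalities in $\mathcal C_t$ confine each sum $x(J)$ to a nonempty interval with integer ends, initially of length $|J|$. Until the process becomes stationary, each round shortens one of these intervals. Their total initial length is $n2^{n-1}$.

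(b) This is a standard argument; compare [2, Section 3]. By symmetry, consider a valid inequality $x(J)\ge p$ with $1\le p\le|J|$.

If $p=1$, the inequalities $x(J\cup\{j\})\ge1$, $j\notin J$, force $x(J)>0$ on $P$. Indeed, the only point of the cube with $x(J)=0$ that satisfies them is binary and infeasible. By downward induction on $|J|$, the order is at most $n-|J|+1$.

If $p\ge2$, the valid inequalities $x(J\setminus\{j\})\ge p-1$, $j\in J$, together force $x(J)>p-1$. Hence the order is at most $n+p-1$. Each step uses at most $n$ earlier cuts, which can be placed in separate layers or combined into a surrogate. □

## 3. Bounding the order by a block construction

Let $G$ be a finite index set, and let $Q\subseteq\mathbb R^G$ be a polyhedron containing the origin. Let $\mathcal S$ be a set of nonzero vectors in $\{0,1\}^G$, called *patterns*. Each pattern $\tau$ has a *height* $h(\tau)\in\{0,1,\dots,\infty\}$. Fix an integer $R\ge\max\{b,50\}$. Call $\xi\in\mathbb R^G$ *admissible* if $\|\xi\|_1\le R$ and $\tau\xi\ge-1$ for every pattern $\tau$. We impose two conditions.

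**(A)** For every nonzero $\tau\notin\mathcal S$ in $\{0,1\}^G\cup\{0,-1\}^G$, there is an integer vector $\delta$ with $\|\delta\|_\infty\le2$, $\tau\delta\le-1$ and $R\delta\in Q$.

**(B)** Let $t\ge0$, and let $\sigma$ be a pattern with $h(\sigma)>t+1$. Let $\Sigma$ be a set of patterns of height at most $t$ whose supports can be split into $b$ nested families. Then there are two admissible integer vectors whose midpoint lies in $Q$, each satisfying $\sigma\xi=-1$ and $\tau\xi\ge0$ for all $\tau\in\Sigma$.

Give each $g\in G$ its own block $B_g$ of $w=160R$ binary variables, and define

$$\xi_g(x)\equiv x(B_g)-w/2,\qquad P\equiv\{x\in[0,1]^n:\xi(x)\in Q\}. \tag{2}$$

For a pattern $\sigma$, the inequality $\sigma\xi(x)\ge0$ reads $x(J)\ge|J|/2$, where $J$ is a union of blocks.

**Proposition 3.** *Assume* (A) *and* (B).

(i) *For every pattern $\sigma$, the inequality $\sigma\xi(x)\ge0$ has order at least $h(\sigma)$.*

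(ii) *Let $\xi\in Q$ be admissible, with $\tau\xi\ge0$ for all patterns of height at most $t$. Then the point $x$ that is constant on each block and has $\xi(x)=\xi$ lies in $P_t$.*

**Proof.** *Step 1: a normal form.* Write a bounding inequality as $\pi x\ge p$. Let $\tau_g$ be the lower median of the coefficients on $B_g$. Let $W_g^+$ and $W_g^-$ consist of the indices $j\in B_g$ with $\pi_j>\tau_g$ and $\pi_j<\tau_g$, respectively. The inequality becomes

$$\tau\xi(x)+\lambda(x)\ge\rho, \tag{3}$$

where $\rho$ is an integer and

$$\lambda(x)=\sum_g\Big[\sum_{j\in W_g^+}(\pi_j-\tau_g)x_j+\sum_{j\in W_g^-}(\tau_g-\pi_j)(1-x_j)\Big].$$

We call $\tau$ the *type* of the inequality. A binary point *hits* $j\in W_g^+$ if $x_j=1$, and hits $j\in W_g^-$ if $x_j=0$. Thus $\lambda(x)$ is at least the number of hits.

The inequality is *light* if all its sets $W_g^\pm$ have fewer than $16R$ elements. It is *wide* if one of them has at least $32R$ elements, and *medium* otherwise. Unless it is wide, $\pi_j=\tau_g$ on more than half of each block.

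Since $|W_g^\pm|\le w/2$, some binary point has $\xi(x)=0$ and $\lambda(x)=0$. If the inequality is not wide, every integer vector with $\|\xi\|_\infty\le2R$ can be realized with $\lambda(x)=0$. By (A), every valid inequality therefore satisfies

$$\rho\le0,\qquad\text{and}\qquad \rho\le-R\ \text{ if it is not wide and }\tau\notin\mathcal S\cup\{0\}. \tag{4}$$

*Step 2: the induction.* We prove the following claim, which implies (i).

> If a light inequality in $\mathcal C_t$ has $\rho=0$ and type $\tau\in\mathcal S$, then $h(\tau)\le t$.

No such inequality lies in $\mathcal C_0$, because it is violated at a point with $\xi(x)=-\tau$ and $\lambda(x)=0$.

Assume the claim for $t$. Consider a light *target* inequality with $\rho=0$ and type $\sigma\in\mathcal S$, where $h(\sigma)>t+1$. Denote its sets $W_g^\pm$ by $T_g^\pm$.

Take any $b$ layers from $\mathcal C_t$, and call their members *embedded*. Let $\Sigma$ consist of the patterns that are types of light embedded inequalities with $\rho=0$. They have height at most $t$. For a light inequality, $\tau_g\ne0$ exactly when its support contains more than half of $B_g$. Hence the supports of the types coming from one layer form a nested family, and (B) applies.

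Let $\xi$ be either of the vectors given by (B). In Steps 3 and 4 we construct a binary point $x$ with $\xi(x)=\xi$ that has

- no hits in the target;
- at least one hit in each medium embedded inequality whose type is a pattern;
- at least $R$ hits in each wide embedded inequality.

This point violates the target. It satisfies the wide embedded inequalities because $\tau\xi\ge-R$. By (4), it also satisfies the other embedded inequalities whose types are not patterns. For each remaining one, $\tau\xi\ge-1$, and either there is a hit, or $\rho\le-1$, or $\tau\in\Sigma$. Thus it satisfies all the layers.

The two binary points obtained in this way have their midpoint in $P$. By Proposition 1, the target is not in $\mathcal C_{t+1}$.

*Step 3: critical sets.* We construct $x$ one block at a time. First set $x_j=0$ on $T_g^+$ and $x_j=1$ on $T_g^-$.

Consider the medium embedded inequalities whose types are patterns. Call one of their sets $W_g^\pm$ *critical* if it has at least $16R$ elements, fewer than $8R$ of which lie outside the target set $T_g^\pm$ of the same sign.

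One of $T_g^+$ and $T_g^-$ is empty, so all critical sets in the block have the same sign. Any two of them intersect, because each contains more than half of $T_g^\pm$. No two of them cover $B_g$. Moreover, each is of the form $K\cap B_g$ or $B_g\setminus K$, where $K$ is the support of its inequality. Consequently, the critical sets of one layer form a chain.

In the smallest set of each chain, choose an element outside $T_g^\pm$ and give it the value that makes it a hit. Such an element exists because $|T_g^\pm|<16R$. Every critical set now has a hit. For later use, we record only that at most $2b$ additional variables have been fixed.

*Step 4: the remaining sets.* At most $32R+2b\le34R$ variables of the block are fixed. Assign the others uniformly at random subject to $x(B_g)=w/2+\xi_g$. Among these variables, the proportions of zeros and of ones are both at least $(79-34)/(160-34)>1/3$.

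Consider a set $W_g^\pm$ of an embedded inequality with at least $8R$ elements outside $T_g^\pm$. It has $r\ge6R$ elements that are already hit or still free, so its expected number of hits is at least $r/3$. Hoeffding's inequality [14] states that a sum of at most $r$ binary values, sampled without replacement, falls $\theta$ or more below its mean with probability at most $e^{-2\theta^2/r}$. Taking $\theta=r/6$, the set has fewer than $R$ hits with probability at most $e^{-R/3}$.

A nested family on $w$ points has at most $2w$ members. Each gives at most two coefficient vectors on the block, and hence at most four sets. There are thus at most $8bw\le1280R^2$ sets to consider. Since $1280R^2e^{-R/3}<1$ for $R\ge50$, some assignment gives all of them at least $R$ hits.

Every wide inequality has such a set in some block. So does every medium inequality of pattern type that has no critical set. This completes the induction.

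*Step 5: proof of* (ii). The coordinates of the given point lie in $[1/3,2/3]$. Any inequality in $\mathcal C_t$ that is not light therefore has $\lambda(x)\ge16R/3$, and is satisfied. The light ones are satisfied by (4), admissibility, and the claim of Step 2. □

## 4. Encoding computations by HOC inequalities

A *machine* has $k$ bits and a finite set of *locations*. Its configurations are pairs $(c,s)$, where $c$ is a location and $s\in\{0,1\}^k$. Starting from $(c_0,0)$, it derives configurations by two kinds of instructions.

- A *move* $e=(c,i,\alpha,\beta,\bar c)$ applies to $(c,s)$ if $s_i=\alpha$. It sets bit $i$ to $\beta$ and changes the location to $\bar c$.
- A *join* $(c',c'',c)$ derives $(c,s)$ from $(c',s)$ and $(c'',s)$.

Let $C'$ and $C''$ be the sets of first and second inputs of joins. We require these sets to be disjoint from each other and from the set of join outputs. We also require that no location be the output of two joins. Let $\Delta$ bound both the number of moves acting on one bit and the number of moves ending at one location.

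We split each move $e$ into four steps, using new symbols $e_1,e_2,e_3$. These symbols and the locations are called *controls*. The *tokens* are the controls and the pairs $(i,\alpha)$. For a control $\gamma$, the *state* $[\gamma,s]$ is the set consisting of $\gamma$ and the tokens $(i,s_i)$, except that the bit of $e$ is omitted when $\gamma\in\{e_1,e_2,e_3\}$. The move is replaced by four *rules*, each of which substitutes one set of tokens for another:

$$\{c,(i,\alpha)\}\to\{e_1\}\to\{e_2\}\to\{e_3\}\to\{\bar c,(i,\beta)\}. \tag{5}$$

The height $h(\sigma)$ of a state is the least depth of a derivation of it by rules and joins. The start state $[c_0,0]$ has height one, and states that cannot be derived have infinite height.

For a vector $\eta$ indexed by the tokens, write $\eta(F)$ for its sum over a set $F$. Let $Q_0$ be defined by

$$\eta([c_0,0])\ge-\tfrac12, \tag{6a}$$
$$\eta(F')-\eta(F)\ge-\tfrac12\quad\text{for each rule }F\to F', \tag{6b}$$
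$$2\eta_c-\eta_{c'}-\eta_{c''}\ge-\tfrac32\quad\text{for each join }(c',c'',c). \tag{6c}$$

**Proposition 4.** *Let $t\ge0$, let $\sigma$ be a state with $h(\sigma)>t+1$, and let $\Sigma$ be a set of states of height at most $t$. There are vectors $\eta^1,\eta^2$ with entries in $\{0,\pm1\}$ and midpoint in $Q_0$, each of which has value $-1$ on $\sigma$, at least $0$ on every member of $\Sigma$, and at least $-1$ on every state. They can be chosen with $\ell_1$-norm at most $(|\Sigma|+\Delta+3)(\Delta+1)$.*

**Proof.** Write $\sigma=[\gamma,s]$. If $\gamma$ is one of the symbols of a move $(c,i,\alpha,\beta,\bar c)$, choose the omitted bit to be $s_i=\alpha$. Define a set $U$ of controls as follows.

- If $\gamma$ is a symbol of a move, $U$ consists of the preceding control in (5).
- If $\gamma$ is a location, $U$ contains $e_3$ for every move $e=(c,i,\alpha,\beta,\gamma)$ with $\beta=s_i$. If $\gamma$ is also a join output, add one input $\gamma'$ of that join with $h([\gamma',s])>t$.

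Because $h(\sigma)>t+1$, this choice is possible, and $h([\gamma',s])>t$ for all $\gamma'\in U$.

Choose a set $I$ of bits that contains the bits of all moves ending at $\gamma$. For each state in $\Sigma\cup\{[c_0,0]\}$ that contains a token $(i,1-s_i)$, require $I$ to contain one such $i$. At most $|\Sigma|+\Delta+1$ bits are needed, and any larger set will also do. Call a move $(c,i,\alpha,\beta,\bar c)$ *marked* if $i\in I$ and $\alpha\ne s_i$.

Both vectors equal $1$ on the tokens $(i,1-s_i)$ with $i\in I$. In addition, $\eta^1$ equals $-1$ on $\gamma$ and $1$ on $e_1$ for every marked move $e$. The vector $\eta^2$ equals $-1$ on $\{\gamma\}\cup U$. All other entries are zero. If $e$ is marked, then $\gamma$ is not a symbol of $e$, so neither $e_1$ nor $e_2$ lies in $\{\gamma\}\cup U$. The norm bound follows by taking $I$ as small as possible.

Each vector has value $-1$ on $\sigma$. Every state has exactly one control, so its value is at least $-1$. A member of $\Sigma$ either contains a bit token of value $1$, or equals $[\gamma',s]$ with $\gamma'\notin\{\gamma\}\cup U$. In both cases its value is nonnegative. Similarly $\eta^1([c_0,0])\ge0$, since $\sigma$ is not the start state. Hence the midpoint $\bar\eta$ satisfies (6a).

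Note that $\bar\eta\le0$ on locations. For a marked move, $\bar\eta_{e_1}=1/2$ and $\bar\eta_{e_2}=0$, so its first two rules satisfy (6b). Every other rule $F\to F'$ has $\bar\eta(F)\le0$. It also has $\bar\eta(F')\ge-1/2$, unless $F'$ contains $\gamma$ and no bit token of value $1$. In that case, the choice of $I$ and $U$ puts the control of $F$ in $U$. Then $\bar\eta(F)=-1/2$ and $\bar\eta(F')=-1$, so (6b) holds again.

Finally, the left side of (6c) is at least $-1$ if $c\ne\gamma$. If $c=\gamma$, one input lies in $U$, and the left side is at least $-3/2$. □

The two premises of a join share their bit tokens. To fit both into (1c), we duplicate these tokens. Two further coordinates restrict which states can be represented disjointly.

Let $G$ consist of the controls, two copies of each bit token, and two *locks*. Locations in $C'$ hold only the first lock, locations in $C''$ hold only the second, and all other controls hold both.

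Suppose that $\xi\in\mathbb R^G$ agrees on the two copies of each bit token. Define $\eta$ to take this common value on the bit token. On a control $\gamma$, let $\eta_\gamma$ be $\xi_\gamma$ plus the entries of the locks held by $\gamma$. Let $Q$ be the set of such $\xi$ for which $\eta\in Q_0$.

A *representative* of a state $\sigma$ is a vector $\tau\in\{0,1\}^G$ that selects its control, the locks held by that control, and one copy of each of its bit tokens. Thus $\tau\xi=\eta(\sigma)$ whenever the copies agree.

**Proposition 5.** *Form the program* (2) *from this polyhedron $Q$, with $R=\max\{50,b,|G|\}$. If $\tau$ represents $\sigma$, then $\tau\xi(x)\ge0$ has order exactly $h(\sigma)$. When finite, this order is attained using only systems of the form* (1). *For a machine without joins, the same holds with $R=\max\{50,\,2(b+\Delta+3)(\Delta+1)\}$.*

**Proof.** We first derive the inequalities, by induction on the height. For the start state, (6a) and integrality give $\tau\xi(x)\ge0$. For a rule, let $\tau'$ represent the premise. Embed $\tau'\xi(x)\ge0$ and use the surrogate $(\tau-\tau')\xi(x)\ge-1/2$. For a join, the premises have representatives $\tau',\tau''$ with disjoint supports. Embed both inequalities in (1c) and use the surrogate $(2\tau-\tau'-\tau'')\xi(x)\ge-3/2$. In either case $\tau\xi(x)>-1$, so the order is at most $h(\sigma)$.

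For the converse we apply Proposition 3. The patterns are the representatives of states, with the heights of those states, together with *pairs*. A pair is the sum of disjoint representatives of $[c',s']$ and $[c'',s'']$, where $c'\in C'$ and $c''\in C''$. Its height is zero if $s'\ne s''$, and otherwise the larger of the heights of the two states.

To verify (A), consider the following vectors, whose unspecified entries are zero:

1. the vector equal to $1$ on all controls;
2. for each lock, the vector equal to $1$ on the lock and $-1$ on the controls holding it, and its negative;
3. for each bit, the vector equal to $1$ on its four coordinates and $-1$ on all controls except the symbols of moves acting on that bit, and its negative.

Each vector gives all states the same nonnegative value, so all its nonnegative multiples lie in $Q$. Let $\tau\ne0$ in $\{0,1\}^G\cup\{0,-1\}^G$ have nonnegative product with all of them. By items 2 and 3, it is nonzero on some control. Item 1 then gives $\tau\ge0$.

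By item 2, each lock is held by at most one selected control, and is selected exactly when it is so held. Thus $\tau$ selects either one control, or one location from each of $C'$ and $C''$. Item 3 shows that $\tau$ is, respectively, a representative or a pair. This proves (A).

For (B), realize the vectors of Proposition 4 by setting the locks to zero and duplicating the bit entries. Suppose first that there are no joins. Then there are no pairs, all patterns contain both locks, and no pattern contains another. Hence $|\Sigma|\le b$, and Proposition 4 gives (B) for either stated value of $R$.

If there are joins, apply Proposition 4 to all states of height at most $t$, with $I$ the set of all bits. If the target is a pair, use a component of height greater than $t+1$. The other component then has value zero.

In the resulting vectors, at most one location of $C'\cup C''$ has a negative entry, so every pair has value at least $-1$. A pair with $s'\ne s''$ also contains a bit token of value $1$, and so has nonnegative value. Any other pair of height at most $t$ is a sum of two states of nonnegative value. This proves (B), even without the restriction on the supports in $\Sigma$. □

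## 5. Exponential order and the complexity of cut generation

**Proposition 6.** *For all $b,k\ge1$, there is a feasible program $\min\{x(J):x\in X\}$, with $\Theta(bk)$ variables and $O(k)$ constraints with coefficients in $\{0,\pm1\}$, such that its optimal value $p$ satisfies*

$$\min\{x(J):x\in P_t\}=p-1\qquad\text{for }0\le t\le2^k$$

*in the scheme with $b$ layers. Nevertheless, $x(J)\ge p$ has finite order, even when only systems of the form* (1) *are used.*

**Proof.** Take locations $c_1,\dots,c_{k+1}$ and $\bar c_2,\dots,\bar c_k$, and put $c_0=\bar c_1=c_1$. Use no joins, and use the moves

$$(c_i,i,1,0,c_{i+1}),\quad(c_i,i,0,1,\bar c_i)\quad(i\le k),\qquad(\bar c_{i+1},i,0,0,\bar c_i)\quad(i<k).$$

This machine is a deterministic binary counter with $\Delta\le3$. It passes through all $2^k$ configurations $(c_1,s)$ and halts in the state $\sigma=[c_{k+1},0]$. Thus $H\equiv h(\sigma)$ is finite and exceeds $4\cdot2^k$.

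Add the constraint $\eta(\sigma)\ge-1$ to (6). All vectors used in the proofs of Propositions 4 and 5 satisfy it, so both propositions remain true. Form the program using the value of $R$ for machines without joins.

Let $x(J)\ge p$ be the inequality given by a representative of $\sigma$. It has order $H$, and it is tight at the feasible binary points with $\xi(x)=0$. Hence $p$ is the optimal value. The added constraint gives $x(J)\ge p-1$ on $P$.

Let $e$ be the move ending at $c_{k+1}$. Let $\xi$ equal $-1$ on $c_{k+1}$, $-1/2$ on $e_3$, and zero elsewhere. This vector is admissible and lies in $Q$. Since $e$ is executed only at the end of the run, all states of height at most $H-2$ have value zero. Proposition 3(ii) now gives a point of $P_{H-2}$ with $x(J)=p-1$. □

**Remark 1.** The bound is $2^{\Omega(n/b)}$, which is superpolynomial whenever $b=o(n/\log n)$. By Proposition 2(b), the number of layers needed to guarantee polynomial order is therefore determined up to a logarithmic factor. A single round of Chvátal–Gomory cuts closes the gap in these programs: round (6a) and (6b), and add the results along the run of the counter.

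**Proposition 7.** *Fix $b\ge1$. Given a feasible 0–1 program and an inequality $x(J)\ge p$, it is EXPTIME-complete to decide whether the inequality has finite order. Computing the LP bound given by all cuts of finite order is EXPTIME-hard. Both assertions also hold when only systems of the form* (1) *are used.*

**Proof.** There are at most $n2^{n-1}$ productive rounds. It suffices to use the tightest known bounds on each set, so a round involves $2^{O(bn^2)}$ choices of layers and targets. By Proposition 1, each choice can be tested by an LP of exponential size. The problem is therefore in EXPTIME.

For hardness, recall that every language in EXPTIME is accepted by an alternating Turing machine using polynomial space [4]. Use a binary tape of $k$ cells, and include the head position in the location. By adding auxiliary steps, we may assume the following.

- Each existential step reads and writes one cell.
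- Each universal location branches, without changing the tape, to two existential locations reserved for it.
- The only terminal accepting configuration is $(c_0,0)$.

Reverse the existential steps to obtain moves, and reverse the universal branchings to obtain joins. The derivable configurations are then exactly those from which the Turing machine accepts.

Let $x(J)\ge p$ be the inequality of Proposition 5 for the input configuration. The program is constructed in polynomial time, and this inequality has finite order exactly when the input is accepted.

If the input is accepted, the limiting LP bound on $x(J)$ is $p$. Otherwise, take $t$ larger than all finite heights and orders. The midpoint of the vectors in the last part of the proof of Proposition 5 satisfies the hypothesis of Proposition 3(ii). The limiting bound is then at most $p-1$.

Restricting the scheme to systems (1) can only remove cuts, and it retains the derivations of Proposition 5. The same proof therefore applies to it. □

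## 6. Illustrative example

The blocks of Section 3 are large. For $b=1$, a direct construction gives a much better exponent.

Take $n=2k+5$ variables $z_1,z_2,z_3$ and $u_i,v_i$, $i=0,\dots,k$, where $k\ge1$. Put

$$d_1=(v_0-u_0)+(v_1-u_1),\qquad d_i=v_i-u_i\quad(2\le i\le k).$$

The parent constraints are

$$z_1+z_2+z_3+\sum_{i=0}^k u_i\ge\tfrac54, \tag{7a}$$
$$d_i-\sum_{1\le j<i}d_j\ge-\tfrac34,\qquad i=1,\dots,k. \tag{7b}$$

**Proposition 8.** *For $b=1$, the inequality $z_1+z_2+z_3+\sum_i v_i\ge2$ has order exactly $2^k=2^{(n-5)/2}$ in the program* (7).

**Proof.** Call the three singletons $\{z_j\}$ and the pairs $\{u_i,v_i\}$ *groups*. A *transversal* is a set containing exactly one variable from each group. Its value is

$$\operatorname{val}(J)=\tfrac12|J\cap\{v_0,v_1\}|+\sum_{i\ge2:\,v_i\in J}2^{i-1}.$$

For an integer $s$ with $0\le s<2^k$, let $J_s$ be the transversal of value $s$. Constraint (7a) yields $x(J_0)\ge2$. If the lowest zero bit of $s$ is in position $i$, then $x(J_{s+1})-x(J_s)$ is the left side of the $i$th constraint (7b). Embedding $x(J_s)\ge2$ therefore yields $x(J_{s+1})\ge2$. This proves the upper bound.

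For the lower bound, we show that a transversal $J$ with $x(J)\ge2$ in $\mathcal C_t$ has $\operatorname{val}(J)\le t-1$. This is vacuous for $t=0$. Assume it for $t$, let $J$ be a transversal with $\operatorname{val}(J)>t$, and take a layer from $\mathcal C_t$. By Proposition 1, it suffices to find a point of $P$ that satisfies the layer and has $x(J)\le1$.

The incidence vector of any union of two or more groups is feasible. Hence all valid upper bounds are trivial, and every nontrivial valid inequality $x(K)\ge q$ has $q\in\{1,2\}$. If $q=1$, then $K$ misses at most one group. If $q=2$, it meets every group.

Any two such sets share one of $z_1,z_2,z_3$, so those in the layer form a chain. After adding the valid inequality $x(N)\ge2$, the layer reduces to two valid inequalities

$$x(K_1)\ge1,\qquad x(K_2)\ge2,\qquad K_1\subseteq K_2. \tag{8}$$

Let $z$ be one of $z_1,z_2,z_3$ that lies in $K_1$.

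In each case below we assign values to a few paired variables. We then choose $z\in\{1/2,1\}$ so that $x(J)=1$, and set all other variables to zero.

*Case 1: $K_2$ is a transversal.* Then $\operatorname{val}(J)-\operatorname{val}(K_2)>1$. The highest pair in which the two sets differ therefore has index $i\ge2$, with $u_i\in K_2\setminus J$. Some $j<i$ has $u_j\notin J$ or $u_j\in K_2$, since otherwise the values would differ by exactly one. Set $u_i=1$ and $u_j=1/2$. Then $x(K_2)\ge2$. Since $K_1$ omits at most one element of $K_2$, we also have $x(K_1)\ge1$.

*Case 2: $K_2$ contains a whole pair that $K_1$ meets.* Give value $1$ to the member of this pair outside $J$, and $1/2$ to the other member. Then $z=1/2$, and (8) holds.

In the remaining cases, $K_2$ contains exactly one whole pair, say pair $i$, and $K_1=K_2\setminus\{u_i,v_i\}$.

*Case 3: $K_1$ contains a variable $y\notin J$.* Set $y=u_i=v_i=1/2$. Again $z=1/2$, and (8) holds.

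*Case 4: $K_1\subseteq J$.* Give value $1$ to the member $y$ of pair $i$ outside $J$. Choose $j\in\{0,1\}\setminus\{i\}$. Set $v_j=1/2$ if $y\in\{u_0,u_1\}$, and set $u_j=1/2$ otherwise. Then $x(K_1)=x(J)=1$ and $x(K_2)=2$.

In every case, the vector $d$ has one of two forms. Either its only nonzero entry is $\pm1/2$, or its nonzero entries are $-1/2$ followed by $\pm1$. Both forms make every left side of (7b) at least $-1/2$.

The left side of (7a) is at least $1$, and at least $3/2$ if some $u_i$ equals $1$. If (7a) fails, choose $u_j\notin J$, which exists because $\operatorname{val}(J)>0$, and increase it by $1/4$. The point stays in the cube and now satisfies (7). It still satisfies (8) and $x(J)=1$. □

For $k=2$, writing $Z=z_1+z_2+z_3$, the cuts of orders one to four in this sequence are

$$Z+u_0+u_1+u_2\ge2,\qquad Z+v_0+v_1+u_2\ge2,$$
$$Z+u_0+u_1+v_2\ge2,\qquad Z+v_0+v_1+v_2\ge2.$$

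For $k=30$, the program has 65 variables and 31 constraints, and its final cut needs more than $10^9$ rounds.

## 7. Complemented variables

In the programs above, rounding the parent constraints gives inequalities with coefficients in $\{0,\pm1\}$. Allowing complemented variables would make these available as cuts. We now show that the exponential behavior survives this extension when $b=1$.

The *signed scheme* generates inequalities $\pi x\ge p$ with $\pi\in\{0,\pm1\}^n$ and $p$ an integer. Each derivation uses one surrogate and a collection of earlier cuts that becomes a single layer after some variables are complemented. The new cut may have any signs, regardless of that complementation. Orders and the polytopes $P_t$ are defined as before.

**Proposition 9.** *For every $k\ge1$, there is a feasible program with $O(k)$ variables and constraints, and an objective with coefficients in $\{0,\pm1\}$, whose LP bound is unchanged after $2^k$ rounds of the signed scheme, although a later cut closes its gap of one. Deciding whether an inequality has finite order in the signed scheme is PSPACE-hard.*

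**Proof.** We first extend Proposition 3. Allow patterns in $\{0,\pm1\}^G$, require (A) for all nonzero vectors in $\{0,\pm1\}^G\setminus\mathcal S$, and add a third condition.

**(C)** All patterns equal $1$ in a common coordinate, and any two distinct patterns have opposite signs in some coordinate.

Only Step 3 of the proof changes. Take two medium embedded inequalities whose types are patterns. Each agrees with its type on more than half of every block. By (C), both have coefficient $1$ on a common variable. Their supports are therefore comparable, and their coefficients agree on the smaller support. By (C) again, their types are equal.

These inequalities thus have a common type $\tau$, and they form a chain in which coefficients change only from zero to nonzero. If $\tau_g\ne0$, their nonempty sets $W_g^\pm$ all have one sign and form a chain. If $\tau_g=0$, the sets $W_g^+$ and the sets $W_g^-$ form two chains with disjoint unions. In either case, at most two consistent choices give a hit in every critical set. This is all that Step 4 requires.

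Now take a machine without joins. Let $G$ consist of a coordinate $z$ and two coordinates $g',g''$ for each token $g$. Define $\eta_g=2\xi_{g'}+\xi_{g''}$, and add $\xi_z-\sum_f\xi_{f'}$ to this value when $g$ is a control, where $f$ ranges over the tokens. Let $Q=\{\xi:\eta\in Q_0\}$. For a state $\sigma$,

$$\eta(\sigma)=\xi_z+\sum_{g\in\sigma}(\xi_{g'}+\xi_{g''})-\sum_{g\notin\sigma}\xi_{g'}. \tag{9}$$

Take the coefficient vectors in (9) as the patterns, with the heights of their states. They satisfy (C).

To verify (A), we again use vectors that give all states the same nonnegative value. Suppose that $\tau\ne0$ has nonnegative product with each of the vectors named below.

- The unit vector at $z$ gives $\tau_z\ge0$.
- The vectors $(\xi_z,\xi_{g'},\xi_{g''})=\pm(1,1,-2)$ give $\tau_z+\tau_{g'}=2\tau_{g''}$. If $\tau_z=0$, this forces $\tau=0$. Hence $\tau_z=1$, and each $(\tau_{g'},\tau_{g''})$ is $(1,1)$ or $(-1,0)$. Thus $\tau$ has the form (9) for some set $\sigma$ of tokens.
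- The vector equal to $-1$ at $z$ and $1$ at $\gamma''$ for every control $\gamma$, together with its negative, shows that $\sigma$ contains exactly one control.
- For each bit, take the vector equal to $1$ at $g''$ for its two tokens, and $-1$ at $\gamma''$ for all controls except the symbols of moves acting on that bit. These vectors and their negatives show that $\sigma$ is a state.

This proves (A). The supports of distinct patterns intersect and are incomparable, so $|\Sigma|\le1$ in (B). That condition now follows from Proposition 4 by putting $\xi_{g''}=\eta_g$ and all other entries equal to zero. We may take $R=\max\{50,(\Delta+4)(\Delta+1)\}$.

Rules are simulated as in Proposition 5, so the inequality of each state has order equal to its height. The counter argument of Proposition 6 gives the first assertion, with its final vector placed on the coordinates $g''$. The reduction of Proposition 7, applied to Turing machines without universal locations, gives the second. □

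## 8. Conclusions

The best HOC inequality on a given set is easy to compute. Repeatedly embedding such inequalities alongside surrogates of the parent constraints can nevertheless take $2^{\Theta(n)}$ rounds, and predicting the outcome is EXPTIME-complete. Since every round generates all available cuts, no rule for choosing surrogates or bounds can avoid the lower bounds. Allowing earlier cuts to enter the surrogates does avoid them, and gives all valid HOC inequalities within $2n$ rounds.

Three questions remain open. For $b=1$, the largest finite order lies between $2^{(n-5)/2}$ and $n2^{n-1}$ for odd $n\ge7$, and we have not determined the exact exponent. Our programs have a growing number of constraints, so the case of a fixed number is not settled. Finally, our argument for complemented variables covers one layer only.
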